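# The Sample Complexity of Learning Axis-aligned Rectangles from Multiple-instance Examples under Product Distributions, and a Lower Bound on Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many multiple-instance examples are needed to PAC learn an axis-aligned rectangle in $\mathbf Q^d$, when each example holds $n$ independent draws from an unknown product distribution and computation is unrestricted. For fixed accuracy $\epsilon<1/2$ and fixed confidence, the answer as $n\to\infty$ is

$$(1+o(1))\,\frac{\ln n+2d\ln\ln n}{H(\epsilon)},$$

uniformly in $d$, where $H$ is the binary entropy in nats. For small $\epsilon$ and $\delta$, we also give the answer up to a constant factor in all four parameters. Without the product assumption, $\Omega(d\log n/\epsilon)$ examples are needed, even if the instances are independent. Finally, for $d,n\ge2$ and small $\epsilon,\delta$, every learner for product distributions takes $\Omega(d^2n/(\epsilon\log n))$ time. An algorithm with random access to its examples matches this up to logarithmic factors when $\epsilon\le1/n$.

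**Keywords:** PAC learning, multiple-instance examples, product distributions, lower bounds

## 1. Introduction

In the multiple-instance model of Dietterich, Lathrop and Lozano-Perez [5], an example is a *bag* of $n$ instances, and its label says only whether some instance belongs to the target. Long and Tan [9] gave the first PAC analysis, for axis-aligned rectangles and instances drawn independently from a product distribution on $\mathbf Q^d$. Their algorithm uses $\tilde O(d^2n^6/\epsilon^{10})$ examples and $\tilde O(d^5n^{12}/\epsilon^{20})$ time.

In this paper, we ask how far these two bounds can be lowered. For small $\epsilon$ and $\delta$, we show that the least possible number of examples is

$$\Theta\left(\frac1\epsilon\left(d+\log\frac1\delta+\frac{\ln n+d\ln\ln(en)}{\log(1/\epsilon)}\right)\right),$$

and for fixed $\epsilon,\delta$ and large $n$ we find the leading constant. We also show that, for $d,n\ge2$ and small $\epsilon\le1/n$, the least possible time is $d^2n/\epsilon$ up to logarithmic factors. The lower bounds use no complexity assumption.

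The sample bound is attained by a simple rule: output a constant if nearly all labels agree, and otherwise output any consistent rectangle. The difficulty is that a rectangle far from the target may be consistent by accident, since each positive bag offers it $n$ points to choose from. We show that such an accident is about as unlikely as guessing all the labels. Under a product distribution, there are roughly $n(\ln n)^{2d}$ essentially different rectangles of probability $1/n$, so accidents stop once the entropy of the labels exceeds the logarithm of this number. Rectangles that overlap the target are handled by a separate argument in which $n$ plays no role. For the time lower bound, we build a distribution in which the informative coordinates are both rare and expensive to locate.

Auer, Long and Srinivasan [1] removed the product assumption and reduced the time to $\tilde O(d^3n^2/\epsilon^2)$. Blum and Kalai [2] used all the instances in a bag to learn efficiently from $\tilde O(d^2n/\epsilon^2)$ examples. The best sample bound known to us is due to Sabato and Tishby [11], who showed that the VC-dimension of the induced class on bags is $O(d\log(2n))$. With Hanneke's theorem [7], this gives $O((d\log(2n)+\log(1/\delta))/\epsilon)$ examples for any distribution on bags, if the hypothesis may be any function of the bag. For consistent rectangles, the bound of [3] costs a further factor of $\log(1/\epsilon)$. These results suggest that the product assumption is superfluous. We show that independence of the instances alone does not improve the Sabato–Tishby bound, whereas the product assumption replaces $d\log n$ by $\log n+d\log\log n$.

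Several ideas come from elsewhere. The count of rectangles above appears as an upper bound in Litvak and Livshyts's work on dispersion, and our Lemma 2 is a two-sided version of [8, Proposition 3.2]. Thresholds of the form "entropy of the target over entropy of a label" are known in group testing and related models [10, 12], where the target is drawn from a known finite prior. The use of local covers to avoid a factor of $\log(1/\epsilon)$ is as in Bshouty, Li and Long [4]. Sections 5.2 and 5.3 adapt the rare-point method of Ehrenfeucht, Haussler, Kearns and Valiant [6], and the latter also uses a direct sum as in [11]. The test for nearly constant labels and the idea of treating each coordinate separately are from [9]. Pooling all the instances of a bag is from [2].

Our results have two limitations. First, different algorithms attain the two bounds. The sample-optimal rule, implemented by exhaustive search, takes polynomial time only for fixed $d$, and the fast algorithm uses $\tilde O(dn/\epsilon)$ examples. Second, when $\epsilon>1/n$, our time bounds differ by a factor of about $\epsilon n$.

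## 2. Definitions and main results

A *box* is a product of $d$ intervals. A bag *hits* a set if one of its instances is in the set, and *misses* it otherwise. Given a distribution $D$ on $\mathbf Q^d$ and a closed target box $R$, an example is a bag drawn from $D^n$. It is *positive* (labelled 1) if it hits $R$, and *negative* otherwise.

A hypothesis $h\subseteq\mathbf Q^d$ predicts 1 on the bags that hit it. Its *error* is the probability that it mislabels a new bag. An algorithm *$(\epsilon,\delta)$-learns* if, for every product distribution $D$ and every $R$, its error is less than $\epsilon$ with probability at least $1-\delta$. Algorithms may be randomized. Our lower bounds hold even if $D$ is known and the hypothesis is an arbitrary function of the bag.

Let $m(d,n,\epsilon,\delta)$ be the least number of examples from which some algorithm $(\epsilon,\delta)$-learns. Define

$$\Lambda=\ln n+2d\ln\ln(en),\qquad H(x)=x\ln\frac1x+(1-x)\ln\frac1{1-x}.$$

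THEOREM 1 *For all $d,n\ge1$, $\epsilon\le1/200$ and $\delta\le1/8$,*

$$m(d,n,\epsilon,\delta)=\Theta\left(\frac1\epsilon\left(d+\ln\frac1\delta+\frac{\Lambda}{\ln(1/\epsilon)}\right)\right).$$

THEOREM 2 *Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$. As $n\to\infty$, uniformly in $d\ge1$,*

$$m(d,n,\epsilon,\delta)=(1+o(1))\,\Lambda/H(\epsilon).$$

THEOREM 3 *For $d\ge2$, $\epsilon\le1/200$ and $\delta\le1/8$, an algorithm that must succeed for every $D$, product or not, needs $\Omega((d\ln(2n)+\ln(1/\delta))/\epsilon)$ examples.*

Time is measured on a unit cost RAM with random access to the examples. An *entry* is one coordinate of one instance. Reading a label or an entry takes one step, and the hypothesis cannot depend on unread data.

THEOREM 4 *Let $d,n\ge2$, $\epsilon\le1/200$ and $\delta\le1/8$. However many examples it is given, an algorithm that $(\epsilon,\delta)$-learns reads $\Omega(d^2n/(\epsilon\log n))$ entries in the worst case. Some algorithm $(\epsilon,\delta)$-learns in time*

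$$O\left(d^2n\left(n+\frac1\epsilon\right)\log^2\frac{dn}\delta\right).$$

We prove the upper bounds of Theorems 1 and 2 by reducing to a local problem (Section 3) and solving it (Section 4). Section 5 contains the lower bounds on examples, and Section 6 proves Theorem 4.

## 3. Reducing to a local problem

In this section, we show that every consistent box covers a constant fraction of the target.

### 3.1. Definitions

Each coordinate of a product distribution is a nondecreasing function of its own uniform variable on $[0,1]$, and under this map the preimage of a box is a box. In analyzing algorithms, we may therefore take $D$ to be uniform on $[0,1]^d$, allowing sides to be open or closed.

Write $|B|$ for volume, and let $p=|R|$. The lemmas of Sections 3 and 4 assume $0<p<1$. The *overlap* of $h$ is $|h\cap R|/p$. Define

$$q=(1-p)^n,\qquad \pi=1-q,\qquad \kappa=\frac{np}{1-p},\qquad \sigma=q\kappa.$$

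Then $p\ge\pi/n$. Since $1/q=(1+\kappa/n)^n$, we also have

$$\ln(1/q)\le\kappa\le\pi/q,\qquad \sigma\ge q\ln(1/q)\ge q\pi. \tag{1}$$

### 3.2. Reduction

The first lemma converts volumes into probabilities for bags.

LEMMA 1 *Choose $x\ge0$.*

(a) *Suppose $W\cap R=\emptyset$ and $|W|=xp$. Given that a bag is negative, it misses $W$ with probability at most $e^{-x\kappa}$. The probability that a bag is negative and hits $W$ lies between $\frac12\min(x\sigma,q)$ and $x\sigma$.*

(b) *The probability that a bag is positive and misses $B$ is at least $x\sigma$ if $|B|\le(1-x)p$. It is at most $2x\sigma$ if $|B\cap R|\ge(1-x)p$ and $x\sigma\le q$.*

**Proof:** In (a), the conditional probability is $(1-x\kappa/n)^n\in[1-x\kappa,e^{-x\kappa}]$, and $1-e^{-z}\ge\frac12\min(z,1)$. In (b), the probability is respectively at least and at most $(1-p+xp)^n-q$. This lies between $x\sigma$ and $q(e^{x\kappa}-1)$. □

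Next, we trap every box between two members of a small family.

LEMMA 2 *Choose $0<\eta\le1$ and $v=e^{-L}$ with $L\ge1$. There is a family of at most $e^L(28L/\eta)^{2d}$ pairs of boxes such that every box $B\subseteq[0,1]^d$ has a pair $(B^-,B^+)$ with*

$$B^-\subseteq B\subseteq B^+,\qquad |B^+|\le(1+\eta)\max(|B^-|,v).$$

**Proof:** Let $\tau=\eta/(8d)$, and suppose first that $|B|\ge v$. For a side with left endpoint $a$ and length $\ell$, set

$$j=\lfloor\ln(1/\ell)/\tau\rfloor,\qquad\lambda=e^{-j\tau},\qquad i=\lfloor a/(\tau\lambda)\rfloor.$$

The side contains $[(i+1)\tau\lambda,\ i\tau\lambda+(1-\tau)\lambda]$ and is contained in $[i\tau\lambda,\ i\tau\lambda+(1+\tau)\lambda]\cap[0,1]$. Use these as the sides of $B^-$ and $B^+$. Their lengths have ratio at most $(1+\tau)/(1-2\tau)\le e^{4\tau}$, so $|B^+|\le(1+\eta)|B^-|$.

Since $a\le1-\ell\le(j+1)\tau$, there are at most $2(j+1)e^{j\tau}$ values of $i$ for each $j$. Also $\sum_kj_k\le J=\lfloor L/\tau\rfloor$. The number of pairs is therefore at most

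$$2^de^L\sum_{j_1+\dots+j_d\le J}\prod_k(j_k+1)=2^de^L\binom{J+2d}{2d}\le2^de^L(5eL/\eta)^{2d}.$$

If $|B|<v$, enlarge $B$ to a box of volume $v$, take its $B^+$, and let $B^-=\emptyset$. This at most doubles the count. □

Now we come to the main lemma of the reduction. Throughout, $m$ is the number of examples.

LEMMA 3 *For all $q_0,\gamma\in(0,1)$ there are $\theta,C>0$ such that the following holds. If*

$$q\ge q_0,\qquad m\ge C(d+\ln(1/\delta))/\pi,\qquad(1-\gamma)mH(\pi)\ge\Lambda,$$

*then with probability at least $1-\delta$ every consistent box has overlap at least $\theta$.*

**Proof:** We will choose a small $\eta<1/e$ depending on $q_0$ and $\gamma$, and then a large $C$. Let $\theta=\eta q_0/12$.

Generate the $i$th bag in two steps. First draw a *background* $Z_i$ of $n$ uniform points outside $R$. Then replace each point, independently with probability $p$, by a uniform point of $R$, called a *witness*. The labels $y_1,\dots,y_m$ are independent of the backgrounds.

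Apply Lemma 2 inside $R$, rescaled to a unit cube, with parameters $1$ and $\theta$. If $h$ has overlap less than $\theta$, then $h\cap R$ lies in one of $e^{O_\eta(d)}$ boxes of volume at most $2\theta p$. By (1), a bag hits such a box with probability at most $2\theta np\le\eta\pi/6$. By the Chernoff bound, $\eta\pi m$ or more bags do so with probability at most $2^{-\eta\pi m}$. Thus, except with probability $\delta/3$,

$$\text{each box of overlap less than }\theta\text{ contains witnesses of at most }j=\lfloor\eta\pi m\rfloor\text{ bags.}\tag{2}$$

Call a label vector *typical* if it has between $(1-\eta)\pi m$ and $2\pi m$ ones and at least $(1-\eta)qm$ zeros. The labels are typical except with probability $\delta/3$. Each typical vector has probability at most $e^{-(1-\eta)mH(\pi)}$.

Next apply Lemma 2 in the whole cube, with parameters $\eta$ and $v=\eta\pi/n\le\eta p$. Each pair satisfies

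$$|B^+\setminus R|\le|B^-\setminus R|+\eta|B^-|+2v\le(1+\eta)|B^-\setminus R|+3\eta p.$$

Let $a^\pm$ be the probability that a background hits $B^\pm$. The function $w\mapsto1-(1-\min(w,1))^n$ is nondecreasing, concave and $n$-Lipschitz, and vanishes at 0. Hence $a^+\le(1+\eta)b$, where $b=a^-+3\eta\kappa$.

Suppose (2) holds and some consistent box has overlap less than $\theta$. Then, for its pair, there is a set $S$ of $j$ indices such that for every $i\notin S$:

- if $y_i=1$, then $Z_i$ hits $B^+$, and
- if $y_i=0$, then $Z_i$ misses $B^-$.

For a fixed pair and a fixed $S$, the probability that this happens with typical labels is

$$\begin{aligned}
\sum_{y\text{ typical}}\Pr(y)\prod_{i\notin S}(a^+)^{y_i}(1-a^-)^{1-y_i}
&\le e^{-(1-\eta)mH(\pi)}(1+\eta)^{2\pi m}\,2^j\,(b+1-a^-)^{m-j}\\
&\le\exp\big(-(1-\eta)mH(\pi)+6\eta\pi m/q_0\big).
\end{aligned}$$

There are at most $(e/(\eta\pi))^{\eta\pi m}$ sets $S$. Since $\ln(1/v)\le\ln(en)\ln(e/(\eta\pi))$, there are at most $\exp(\Lambda+C_\eta d\ln(e/\pi))$ pairs, where $C_\eta$ depends only on $\eta$. By (1), $H(\pi)\ge q_0\pi\ln(e/\pi)$. The union bound is therefore at most

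$$\exp\left(\Lambda-mH(\pi)\left(1-\eta-\frac{\eta(7+\ln(1/\eta))}{q_0}-\frac{C_\eta d}{q_0\pi m}\right)\right).$$

Choose $\eta$, and then $C$, so that the inner bracket is at least $1-\gamma/2$. The bound becomes $e^{-\gamma mH(\pi)/2}$, which is at most $\delta/3$ for large $C$. □

When negative bags are rare, we need a different argument.

LEMMA 4 *There is a constant $C$ such that, if*

$$q\le1/2,\qquad m\ge C(d+\ln(1/\delta))/q,\qquad mq\ln(1/q)\ge16\Lambda,$$

*then with probability at least $1-\delta$ every consistent box has overlap at least $1/4$.*

**Proof:** Except with probability $\delta/2$, there are at least $qm/2$ negative bags. Apply Lemma 2 with $\eta=1/2$ and $v=1/(8n)\le p/4$, obtaining $e^{\Lambda+O(d)}$ pairs. Consider the pair of a box with overlap less than $1/4$. For that box to be consistent, the following must occur.

- If $|B^-|\ge p/2$, then $|B^-\setminus R|\ge p/4$, and all negative bags must miss $B^-$. Given at least $qm/2$ of them, this has probability at most $e^{-m\sigma/8}$ by Lemma 1(a).
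- If $|B^-|<p/2$, then $|B^+|\le3p/4$, and all positive bags must hit $B^+$. This has probability at most $e^{-m\sigma/4}$ by Lemma 1(b).

By (1), the sum over pairs is at most $\exp(O(d)-mq\ln(1/q)/16)\le\delta/2$. □

## 4. Solving the local problem

For boxes that overlap the target, the number of examples needed does not depend on $n$.

LEMMA 5 *For each $\theta\in(0,1]$ there is a $C$ such that, if $\pi,q\ge\epsilon/4$ and $m\ge C(d+\ln(1/\delta))/\epsilon$, then with probability at least $1-\delta$ every consistent box of overlap at least $\theta$ has error less than $\epsilon$.*

**Proof:** Let $r=\epsilon/(20\sigma)$. By (1), $\sigma\ge\epsilon/8$, so $r\le2/5$.

Describe a box $h$ of positive overlap by $z\in\mathbf R^{2d}$, where $z_f$ is the distance that face $f$ of $R$ has moved outward, divided by the length of the corresponding side of $R$. Let $z^+$ and $z^-$ be the sums of the positive and negative parts of $z$. Then

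$$|h|\le pe^{z^+-z^-},\qquad|h\setminus R|\le p(e^{z^+}-1),\qquad|h\cap R|\ge p(1-z^-).\tag{3}$$

We rule out two cases for consistent boxes of overlap at least $\theta$.

- *Suppose $z^+>2r$.* Round the positive parts down to multiples of $r/(2d)$, and reduce them until their sum is $r$. This gives one of at most $16^d$ vectors $w$. By Lemma 2 inside $R$, with parameters $1$ and $\theta/3$, the box $h\cap R$ contains one of $e^{O_\theta(d)}$ boxes $G$ with $|G|\ge\theta p/2$.

  On each face $f$ of $R$, place an open slab that extends outward by the relative distance $w_f$ and has the sides of $G$ in the other coordinates. These slabs are disjoint, lie in $h\setminus R$, and have total volume at least $r|G|$. By Lemma 1(a), a bag is negative and hits their union with probability at least $\theta\epsilon/80$. Except with probability $\delta/2$, the sample contains such a bag for every $(G,w)$ that can arise, so $h$ is inconsistent.

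- *Suppose $z^+\le2r$ and $z^->5r$.* Round each $z_f$ up to a multiple of $r/(2d)$, and raise the negative entries until their sum is $-4r$. The positive entries now sum to at most $3r$. We obtain one of $2^{O(d)}$ boxes $B\supseteq h$, and $|B|\le pe^{-r}\le(1-r/2)p$. By Lemma 1(b), a bag is positive and misses $B$ with probability at least $\epsilon/40$. Except with probability $\delta/2$, the sample contains such a bag for every $B$, so $h$ is inconsistent.

In the remaining case, $z^+\le2r$ and $z^-\le5r$. By (3) and Lemma 1, false positives have probability at most $\sigma(e^{2r}-1)\le\epsilon/5$. Since $5r\sigma\le q$, false negatives have probability at most $10r\sigma=\epsilon/2$. □

Now we can give the algorithm. For $t<1/2$, let $A_t$ output $\emptyset$ if fewer than $tm$ bags are positive, output $\mathbf Q^d$ if fewer than $tm$ are negative, and otherwise output any consistent box.

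**Proof of the upper bound in Theorem 1:** Use $A_{\epsilon/2}$. By the Chernoff bound, $O(\ln(1/\delta)/\epsilon)$ examples ensure two things, except with probability $\delta/3$: a constant is output if $\min(\pi,q)<\epsilon/4$, and any constant that is output has error less than $\epsilon$.

So assume $\pi,q\ge\epsilon/4$. On $[\epsilon/4,1/2]$ we have $H(x)\ge x\ln(1/x)\ge(\epsilon/4)\ln(1/\epsilon)$. A large enough multiple of the stated bound therefore meets the conditions of Lemma 3 (with $q_0=\gamma=1/2$) if $q\ge1/2$, and those of Lemma 4 otherwise. Apply that lemma and Lemma 5, each with $\delta/3$. □

**Proof of the upper bound in Theorem 2:** Choose $\gamma<1/4$, and use $A_{(1-\gamma)\epsilon}$ with

$$m=\left\lceil\frac{\Lambda}{(1-\gamma)(1-2\gamma)H(\epsilon)}\right\rceil.$$

Since $\Lambda/d\ge2\ln\ln(en)$, the ratio $m/d$ tends to infinity uniformly in $d$. As above, we may assume $\pi,q\ge(1-2\gamma)\epsilon$, so that $H(\pi)\ge(1-2\gamma)H(\epsilon)$. For large $n$, Lemma 3 (with $q_0=\epsilon/2$) and Lemma 5 apply. Finally, $\gamma$ was arbitrary. □

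## 5. Bounding the number of examples from below

### 5.1. Counting targets

We begin with a volume argument showing that the count in Lemma 2 is essentially right.

LEMMA 6 *For all $\theta,\gamma\in(0,1/2]$ there is a $C$ such that the following holds. For all $d,L\ge1$ there is a finite family $F$ of boxes in $[0,1]^d$, each of volume $e^{-L}$, with pairwise intersections of volume less than $\theta e^{-L}$, and*

$$\ln\#F\ge(1-\gamma)L+2d\ln L-Cd.$$

**Proof:** Choose $s$ uniformly from the simplex $\{s:s_k\ge L/(2d),\ \sum_ks_k=L\}$. Let $B$ have side lengths $\ell_k=e^{-s_k}$ and independent left endpoints $a_k$ uniform in $[0,1-\ell_k]$.

Fix a box $B'$ of the same volume, with parameters $s',\ell',a'$, and suppose $|B\cap B'|\ge\theta e^{-L}$. Let $c_k$ be the side lengths of $B\cap B'$, and set

$$\mu_k=\max(\ell_k,\ell_k'),\qquad t_k=\ln(\mu_k/c_k),\qquad T=2\ln(1/\theta).$$

Since $t_k\le\ln(\ell_k\ell_k'/c_k^2)$, we have $\sum_kt_k\le T$. Also $|s_k-s_k'|\le t_k$ and $|a_k-a_k'|\le\mu_k-c_k\le\mu_kt_k$. Thus

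$$\sum_k|s_k-s_k'|\le T,\qquad\sum_k\frac{|a_k-a_k'|}{\mu_k}\le T,\qquad\prod_k\mu_k\le e^{T-L}.$$

An $\ell_1$ ball of radius $T$ in $\mathbf R^j$ has volume $(2T)^j/j!$. Projecting onto $d-1$ coordinates shows that the first condition has probability at most $(4T/L)^{d-1}$. Given $s$, we bound the probability of the second using the third and $1-\ell_k\ge\min(d,L)/(4d)$. Altogether, the probability of a large intersection is at most

$$P=\left(\frac{4T}L\right)^{d-1}e^{T-L}\left(\frac{8eT}{\min(d,L)}\right)^d.$$

We can therefore add boxes greedily until there are at least $1/P$ of them. Now

$$\ln(1/P)\ge L+2d\ln L-\ln L-d\ln\max(1,L/d)-O_\theta(d).$$

Applying $\ln x\le\gamma x/2+\ln(2/\gamma)$ to the two subtracted logarithms completes the proof. □

These targets need not be $2\epsilon$ apart. We show instead that no hypothesis is close to many of them.

LEMMA 7 *For each $\gamma\in(0,1/2]$ there is a $C$ such that the following holds. If $(1+3\gamma)\epsilon\le\omega\le1/2$ and some algorithm $(\epsilon,\delta)$-learns from $m$ examples, then*

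$$1-\delta\le\Pr\big(\mathrm{Bin}(m,(1+3\gamma)\epsilon)>\omega m\big)+\exp\big(mH(\omega)-(1-\gamma)\Lambda+Cd\big).$$

**Proof:** If $n=1$, then $\Lambda=0$ and the claim is trivial. Otherwise choose $p=e^{-L}$ so that $1-(1-p)^n=(1+2\gamma)\epsilon$. Then $np\le\min(4\epsilon,\ln2)$, so $L\ge\max(1,\ln n,\frac12\ln(en))$. Lemma 6 with $\theta=\gamma^2/128$ gives a family with $\ln\#F\ge(1-\gamma)\Lambda-O_\gamma(d)$.

Let $D$ be uniform on a fine rational grid in the cube. On the grid, each $R\in F$ agrees with a box with rational endpoints. Let $f_R$ be the label that $R$ gives a bag. If the grid is fine enough, then $(1+\gamma)\epsilon\le\mathbf Ef_R\le(1+3\gamma)\epsilon$, and for $R\ne R'$,

$$\mathrm{Cov}(f_R,f_{R'})=(1-D(R\cup R'))^n-(1-D(R))^n(1-D(R'))^n\le nD(R\cap R')\le4\theta\epsilon.$$

Suppose a $\{0,1\}$-valued function $h$ of the bag has error less than $\epsilon$ for $K\ge1$ of these targets. Then $\mathrm{Var}(h)\le\mathbf Eh\le4\epsilon$. Its error for $R$ equals

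$$\mathbf Ef_R+(1-2\mathbf Ef_R)\mathbf Eh-2\,\mathrm{Cov}(h,f_R),$$

so each of the $K$ covariances is at least $\gamma\epsilon/2$. The Cauchy–Schwarz inequality, applied to $h$ and the sum of these $f_R$, gives

$$(K\gamma\epsilon/2)^2\le4\epsilon(3\epsilon K+4\theta\epsilon K^2).$$

Hence $K\le96/\gamma^2$.

Choose $R$ uniformly from $F$. The binomial term bounds the probability that more than $\omega m$ labels are 1. For fixed bags and coins, there are at most $e^{mH(\omega)}$ other label vectors, and each leads to a hypothesis that is accurate for at most $96/\gamma^2$ targets. □

**Proof of the lower bound in Theorem 2:** Choose a small $\gamma$, and let $\omega=(1+4\gamma)\epsilon$ and $m=\lfloor(1-2\gamma)\Lambda/H(\omega)\rfloor$. Since $\Lambda/d\to\infty$, both terms in Lemma 7 tend to 0, uniformly in $d$. So $m$ examples do not suffice for large $n$. Let $\gamma\to0$. □

### 5.2. Hiding the informative entries

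The next construction will be used for both examples and time. Let $d\ge2$, $g=\lfloor d/2\rfloor$ and $\epsilon\le1/200$. The coordinates are independent, and are as follows.

- There are $g$ *gates*, each 1 with probability $\beta$ and 0 otherwise, where $(1-\beta)^g=1/(4n)$.
- There are $g$ *signs*, each a uniform element of $\{-1,1\}$ with probability $\alpha=100\epsilon/g$ and 0 otherwise.
- Any remaining coordinate is 0.

For $b\in\{-1,1\}^g$, the target $R_b$ requires that all gates be 0 and that the $k$th sign lie between 0 and $b_k$, for each $k$. An instance is *live* if all its gates are 0. An entry is *special* if it is a nonzero sign of a live instance.

LEMMA 8 *If $b$ is uniform and $\delta\le1/8$, then an algorithm that $(\epsilon,\delta)$-learns reads more than $g/2$ special entries in expectation.*

**Proof:** Assume not. Let $U_k$ be the event that no special entry is read in the $k$th sign coordinate. The average of $\Pr(U_k)$ over $k$ is at least $1/2$.

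Negate $b_k$, together with the $k$th sign of every live instance in the sample. This preserves the joint distribution and all the labels. On $U_k$, it also leaves the run of the algorithm unchanged.

Let $E_k$ be the set of bags with exactly one live instance and exactly one special entry, that entry being a $k$th sign. Negating $b_k$ reverses the label of every bag in $E_k$. So the expected error of the hypothesis, conditioned on the new bag being in $E_k$, is at least $\Pr(U_k)/2$.

The sets $E_k$ are disjoint and equally likely. The error conditioned on their union $E$ therefore has mean at least $1/4$, and is at least $1/8$ with probability at least $1/7$. But

$$\Pr(E)=\tfrac14\left(1-\tfrac1{4n}\right)^{n-1}g\alpha(1-\alpha)^{g-1}\ge\tfrac3{16}\cdot50\epsilon>8\epsilon.$$

So the algorithm fails with probability at least $1/7>\delta$, a contradiction. □

**Proof of the lower bound in Theorem 1:** A sample of $m$ bags has $25\epsilon m$ special entries on average. Lemma 8 thus gives $m=\Omega(d/\epsilon)$ for $d\ge2$.

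Next, let $D$ be supported on two points that differ in one coordinate, one of which appears in a bag with probability $3\epsilon$. Let the target contain that point alone, or neither point. No hypothesis is accurate for both targets, and they give the same sample if the point never appears. So $\delta\ge(1-3\epsilon)^m/2$, and $m=\Omega(\ln(1/\delta)/\epsilon)$. This also gives $\Omega(d/\epsilon)$ for $d=1$.

Finally, apply Lemma 7 with $\gamma=1/3$ and $\omega=8\epsilon$. By Markov's inequality the binomial term is at most $1/4$, so $\Lambda=O(m\epsilon\ln(1/\epsilon)+d)$. Since $d=O(m\epsilon)$, we get $m=\Omega(\Lambda/(\epsilon\ln(1/\epsilon)))$. □

### 5.3. Dropping the product assumption

**Proof of Theorem 3:** Let $g=\lfloor d/2\rfloor$ and $N=2n$. For $1\le k\le g$ and $1\le i\le N$, let $x_{k,i}$ equal $(i,N+1-i)$ in the $k$th pair of coordinates and 0 elsewhere. Let $D$ be a mixture of the origin and the uniform distribution on these $gN$ points, weighted so that a bag avoids the origin with probability $11\epsilon$.

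For $a\in\{1,\dots,N\}^g$, take the target with sides $[0,a_k]\times[0,N+1-a_k]$ in the $k$th pair. Within the support of $D$, it contains exactly the origin and the points $x_{k,a_k}$. Each vector $a$ has at most $2^gN^{g/2}$ vectors at Hamming distance less than $g/2$. So we can greedily select at least $(n/2)^{g/2}$ vectors with pairwise distances at least $g/2$.

Consider two of the selected targets, and condition on avoiding the origin. Their symmetric difference has probability at least $1/(2n)$, and their union has probability at most $1/n$. They therefore disagree on a bag with overall probability at least $11\epsilon\cdot\frac12(1-1/n)^{n-1}>2\epsilon$. A hypothesis is thus accurate for at most one selected target.

With probability at least $3/4$, at most $44\epsilon m$ bags avoid the origin, and all the other bags are positive. Counting label vectors as in Lemma 7 gives

$$7/8\le1/4+2^{44\epsilon m}(n/2)^{-g/2}.$$

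Combining this with the bound $\Omega((d+\ln(1/\delta))/\epsilon)$ from Theorem 1 completes the proof. □

## 6. Bounding the time

### 6.1. The lower bound

We return to the construction of Section 5.2, and show that adaptivity gains only a logarithmic factor in the search for special entries.

LEMMA 9 *If $n\ge2$, an algorithm that reads at most $T$ entries reads at most $43\alpha T\log_2(4n)/n$ special entries in expectation.*

**Proof:** Condition on $b$, all the labels, and the algorithm's coins. Assume that no entry is read twice. Let $K=\log_2(4n)$ and $s=\lfloor g/K\rfloor$. Just before an entry is read, we *mark*

1. that entry;
2. every entry of its instance, if $s$ entries of the instance have already been read; and
3. every entry of its bag, if the bag is positive and $\lfloor n/2\rfloor$ nonzero entries have already been read in it.

We claim that a sign entry, at the moment it is first marked, is special with conditional probability at most $17\alpha/(2n)$. At that moment it is unread, and at most $s$ entries of its instance have been read. Under the product distribution conditioned only on the values read, the instance is live with probability at most $(1-\beta)^{g-s}\le1/(2n)$. The entry is then special with probability at most $\alpha/(2n)$. Since bags are independent, it remains to condition on the label of this bag.

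- If the bag is negative, its instances remain independent, and we are conditioning this one on lying outside $R_b$. That event has probability at least $1/2$.
- If the bag is positive, then by rule 3 at least $n/2$ of its instances have shown only zeros. Each is in $R_b$ with probability at least $(1-\alpha)^g/(4n)\ge1/(8n)$. So we are conditioning on an event of probability at least $1-e^{-1/16}\ge1/17$.

This proves the claim.

Next we count the marked sign entries. Rule 1 marks at most $T$, and rule 2 marks at most $gT/(s+1)\le KT$. Rule 3 marks at most $3gX$, where $X$ is the number of nonzero entries read in positive bags. Changing an entry to 0 keeps a positive bag positive, so each entry read in such a bag is nonzero with conditional probability at most $\max(\alpha,\beta)\le K/g$. Thus $\mathbf EX\le KT/g$, and at most $5KT$ sign entries are marked in expectation. Every entry that is read is marked, so the lemma follows from the claim. □

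Lemmas 8 and 9 give $T=\Omega(gn/(\alpha\log n))=\Omega(d^2n/(\epsilon\log n))$, which is the lower bound in Theorem 4.

### 6.2. The algorithm

Our algorithm first finds a large box inside the target, at a cost in entries that does not depend on $\epsilon$.

LEMMA 10 *There is an algorithm which, given $N=O(dn\log(dn/\delta))$ positive bags and $N$ negative bags, takes $O(d^2n^2\log^2(dn/\delta))$ time and, with probability at least $1-\delta$, finds a box $G\subseteq R$ with $D(G)\ge D(R)/2$.*

**Proof:** Let $\Delta=Cn\ln(dn/\delta)$ for a large constant $C$, and let $N=\lceil32d\Delta\rceil$. For each coordinate $k$, the algorithm does the following.

- It sorts the $2Nn$ values, breaking ties at random. Values from positive bags get weight 1, and values from negative bags get weight $-(1-\frac1{2n})$. The *score* of an interval is the total weight in it.
- It finds a run of consecutive values with maximum score, by one pass over the prefix sums.
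- It finds the shortest prefix and the shortest suffix of this run with scores above $\Delta$. The side $G_k$ extends from the last value of the prefix to the first value of the suffix.

Random tie-breaking simulates the order of the uniform variables of Section 3.1, so we may work in the cube. Mapping the endpoints back can only enlarge the preimage of $G$, and keeps $G$ inside $R$.

Let $I$ be the $k$th side of $R$, with length $\ell$. Condition on which instances lie in $R$. The instances are then independent. Let $\lambda\in[1,n]$ be the average number of them in $R$ per positive bag. Let $f$ be the density of the $k$th coordinate of a uniform point outside $R$, and note that $f\le1\le1/\ell$ on $I$. The expected score has density

$$N\big(\lambda\mathbf 1_I/\ell-(\lambda-\tfrac12)f\big).$$

Let $\nu$ have density $1/\ell$ on $I$ and $f$ elsewhere, so that its total mass is at most 2. The expected score of an interval $J$ is at least $N\nu(J)/2$ if $J\subseteq I$, and at most $-N\nu(J)/2$ if $J\cap I=\emptyset$. Its variance is at most $2Nn\nu(J)$. By Bernstein's inequality, except with probability $2e^{-t}$, the score differs from its mean by at most

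$$2\sqrt{Nn\nu(J)t}+O(t)\le N\nu(J)/4+O(nt).$$

Cut $[0,1]$ into $O(Nn)$ cells of $\nu$-mass at most $1/(Nn)$, with cuts at the ends of $I$. Take $t=O(\ln(Nnd/\delta))$, and apply a union bound over all coordinates and all intervals made of whole cells. By the Chernoff bound, we may also assume that each cell holds $O(t)$ values. Then, with probability at least $1-\delta$, all intervals $J$ in all coordinates satisfy

$$\mathrm{score}(J)\ge N\nu(J)/4-\Delta\ \text{ if }J\subseteq I,\qquad\mathrm{score}(J)\le\Delta\ \text{ if }J\cap I=\emptyset.\tag{4}$$

Assume (4). The best run has score at least $\mathrm{score}(I)\ge7\Delta$, so its prefix and suffix exist and are disjoint. By (4), the intervals they span both meet $I$, so $G_k\subseteq I$. By their minimality, $\mathrm{score}(G_k)\ge\mathrm{score}(I)-2\Delta$. Applying (4) to the two pieces of $I\setminus G_k$ gives $\nu(I\setminus G_k)\le16\Delta/N\le1/(2d)$. Hence $|G|\ge p(1-\frac1{2d})^d\ge p/2$. □

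**Proof of the upper bound in Theorem 4:** We use fresh examples for each step. First apply the label test of $A_{\epsilon/2}$, after which we may assume $\pi,q\ge\epsilon/4$. Next, scan $O(N/\epsilon)$ labels to find the bags needed by Lemma 10, and compute $G$.

Finally, draw $M=O((d/\epsilon)\ln(d/\delta))$ more examples. For each $k$, consider the instances of negative bags that lie outside $G$ in coordinate $k$ only. Let $h_k$ be the largest interval containing $G_k$ that excludes the $k$th coordinates of these instances. Output $h=\prod_kh_k$. This step takes $O(Mnd)$ time, so the total is as claimed.

Since $G\subseteq R$, each excluded value lies outside the corresponding side of $R$. So $h\supseteq R$, and there are no false negatives. With $r$ as in Lemma 5, place on each face of $R$ a slab of relative width $r/d$ that has the sides of $G$ in the other coordinates. If the slab does not fit in the cube, that face cannot move outward by more than $r/d$. If it fits, its volume is at least $rp/(2d)$, and by Lemma 1(a) a bag is negative and hits it with probability at least $\epsilon/(80d)$.

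With suitable constants, all the steps succeed and all these slabs are hit with probability at least $1-\delta$. Then $z^+\le2r$, and by (3) and Lemma 1(a) the error is at most $\epsilon/5$. □
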